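# On the Limits of Turnpike Design of Deep Neural Nets: Sharp A-Priori Depth Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Turnpike theory shows that an optimally trained residual network reaches accuracy $\varepsilon$ at depth $C\varepsilon^{-2}$, where $C$ stems from an exponential reachability assumption. Faulwasser, Hempel and Streif, who proved this bound, asked how to estimate $C$ from the data. We answer this question for their architecture with the ReLU activation. No algorithm can bound $C$, even for fixed width and sample size, and even if the data are promised to satisfy the assumption and to be realizable with total weight norm at most one. The same holds for every depth bound $C\varepsilon^{-a}$ with $a<3$. In contrast, a bound on the total weight norm yields an explicit depth bound of order $\varepsilon^{-3}$. Hence three is the exact exponent of a-priori depth bounds for such data. Moreover, exact reachability is undecidable and exponential reachability is not semi-decidable. An example with 94 samples in dimension 12 attains the cubic rate.

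## 1 Introduction

Optimal control offers a natural description of deep learning: layers are time steps, weights are inputs, and the training data form an ensemble that must be steered to its labels [2]. Choosing the depth of a Deep Neural Net (DNN) then amounts to choosing the horizon of an Optimal Control Problem (OCP).

Faulwasser, Hempel and Streif [1] used the turnpike property to make this quantitative. If the labels can be approached with stage costs at most $\beta\rho^k$, a depth of order $\frac{\beta}{1-\rho}\varepsilon^{-2}$ guarantees accuracy $\varepsilon$. They fit $\beta$ and $\rho$ to an already trained network, and they single out a-priori estimation of these constants as their main open problem.

Related results rest on similar hypotheses. Exponential decay of the training error is shown in [3] under a controllability assumption. The extensions to cross-entropy [4] and to early exits [5] again assume exponential reachability or exponential loss decay. For residual blocks with a trainable matrix behind the activation, such assumptions can be verified by memorization and controllability constructions [5–7]. These do not apply to the blocks of [1].

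Limits of computation are also well studied for networks and control systems. Iterating a network or a piecewise affine map with *given* coefficients can simulate a Turing machine [8–11], and reachability is undecidable for linear systems with suitably *constrained* inputs [12]. In training, however, all weights are free real numbers, and only the two ends of the trajectory are prescribed. Fitting a ReLU network of given size is decidable. It is $\exists\mathbb R$-complete by [13], whose idea of using data points to pin down the kinks of a ReLU network we also employ.

The present paper determines how far the bound of [1] can be made a priori for the ReLU activation. For data realizable with a given total weight norm, we prove an explicit bound of order $\varepsilon^{-3}$. Our main result is that no smaller exponent admits a computable constant, however that constant depends on the data. The key step is a finite data set that forces all layers of an arbitrarily deep network to obey prescribed linear constraints, up to a total violation proportional to the final error. We are not aware of earlier lower bounds of this kind.

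Section 2 states the problem and derives the cubic upper bound. Section 3 contains the main results and Section 4 a small example. Section 5 discusses scope and open problems.

## 2 Training ReLU Nets via Optimal Control

We consider the network of [1],
$$x_{k+1}=x_k+\sigma(A_kx_k+b_k),\qquad x_k\in\mathbb R^d,$$
with $\sigma(s)=s_+\doteq\max\{s,0\}$ applied entrywise. Stacking $D$ samples and their labels gives the data $\mathbb D=\{\mathbf x_0,\mathbf y\}$ with $\mathbf x_0,\mathbf y\in\mathbb R^{dD}$, and the ensemble dynamics
$$\mathbf x_{k+1}=\mathbf x_k+f(\mathbf x_k,\mathbf u_k),\qquad \mathbf u_k=(A_k,b_k)\in\mathbb R^{d^2+d}.\tag{1}$$
Norms without a subscript are Euclidean. The *weight* of a sequence of layers is $\sum_k\|\mathbf u_k\|$.

### 2.1 Problem Statement

For fixed $q,r,\gamma>0$, training means solving
$$V_N\doteq\min_{\{\mathbf u_k\}}\ \sum_{k=0}^{N-1}\ell(\mathbf x_k,\mathbf u_k)+\gamma\|\mathbf x_N-\mathbf y\|^2\quad\text{subject to (1)},\tag{2}$$
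where $\ell(\mathbf x,\mathbf u)=q\|\mathbf x-\mathbf y\|^2+r\|\mathbf u\|^2$. Minimizers exist since $r>0$. We write $\varepsilon_N\doteq\|\mathbf x_N^\star-\mathbf y\|$. All statements hold for every choice of minimizer.

**Assumption 1 (Exact reachability).** Some network of finite depth $N$ achieves $\mathbf x_N=\mathbf y$.

**Assumption 2 (Exponential reachability).** There are $\beta>0$, $\rho\in[0,1)$ and an infinite input sequence with $\ell(\mathbf x_k,\mathbf u_k)\le\beta\rho^k$ for all $k$.

These are Assumptions 2 and 4 of [1], specialized to (2) and to a single data set. Under the latter, [1, Thm. 4] gives $\varepsilon_N\le\varepsilon$ for
$$N\ge\frac{\beta}{(1-\rho)q\varepsilon^2}.\tag{3}$$
The constants $\beta,\rho$ already encode how many layers a good network needs. The following assumption makes no reference to depth.

**Assumption 3 (Weight budget $B$).** Some infinite input sequence of weight at most $B$ achieves $\mathbf x_k\to\mathbf y$.

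Assumption 1 implies Assumption 2, which implies Assumption 3 for some $B>0$.

### 2.2 Preliminaries

The last state of an optimal trajectory is at least as close to $\mathbf y$ as all earlier ones. Otherwise, setting the inputs to zero from a closest state onward would lower the cost. Hence
$$(qN+\gamma)\varepsilon_N^2\le V_N.\tag{4}$$

Put $R\doteq e^B\sqrt{D+\|\mathbf x_0\|^2}$. The next lemma uses a standard combination of Euler estimates and convexification, cf. [14].

**Lemma 1 (Depth compression).** *Under Assumption 3, for every integer $K\ge1$ there is a network with at most $2K(dD+1)$ layers, weight at most $B$, and final error at most $2e^BB^2R/K$.*

*Proof.* The map $f$ is positively homogeneous in $\mathbf u$ and $\|\mathbf u\|$-Lipschitz in $\mathbf x$. It satisfies $\|f(\mathbf x,\mathbf u)\|\le\|\mathbf u\|\sqrt{D+\|\mathbf x\|^2}$. Thus $\sqrt{D+\|\mathbf x\|^2}\le R$ at every state reached with weight at most $B$.

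Truncate the sequence of Assumption 3 once its error is at most $e^BB^2R/K$. Split it greedily into consecutive blocks of weight at most $B/K$, where any heavier layer forms its own block and is kept unchanged. Two consecutive blocks together weigh more than $B/K$, so there are fewer than $2K$ blocks.

Consider a block of weight $0<h\le B/K$ that starts at $\mathbf x$. The vector $h^{-1}\sum_kf(\mathbf x,\mathbf u_k)$ is a convex combination of the vectors $f(\mathbf x,\mathbf u_k/\|\mathbf u_k\|)$ with $\mathbf u_k\neq0$. By Carathéodory's theorem, at most $dD+1$ rescaled layers of total weight $h$ give the same sum. The old and the new block both map $\mathbf x$ to within $Rh^2/2$ of $\mathbf x+\sum_kf(\mathbf x,\mathbf u_k)$.

The subsequent layers amplify this discrepancy by at most $e^B$. Since $\sum h^2\le B^2/K$, the claim follows. ∎

**Proposition 2 (A-priori depth bound).** *Let Assumption 3 hold and set $L\doteq2(dD+1)\lceil4e^BB^2R/\varepsilon\rceil$. Then $\varepsilon_N\le\varepsilon$ whenever*
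$$N\ge L+\frac{2B^2(4R^2L+r/q)}{\varepsilon^2}=O(\varepsilon^{-3}).\tag{5}$$
*Moreover, $V_N\le CN^{1/3}$ for all $N\ge1$, where $C$ depends only on $d,D,B,q,r,\gamma$ and a bound on $\|\mathbf x_0\|$.*

*Proof.* Let $N\ge L_K\doteq2K(dD+1)$ and pad the network of Lemma 1 with zero layers. Its states stay within $2BR$ of $\mathbf y$, so
$$V_N\le4qB^2R^2L_K+rB^2+(qN+\gamma)\left(2e^BB^2R/K\right)^2.$$
Choosing $K=\lceil4e^BB^2R/\varepsilon\rceil$ and using (4) proves the first claim. For the second, take $K=\lceil N^{1/3}\rceil$, and use the zero input for the finitely many $N$ with $N<L_K$. ∎

Compared with (3), the bound (5) loses a factor $1/\varepsilon$, and it uses almost nothing about the data. We show next that no algorithmic inspection of the data can improve its exponent.

## 3 A Simulation Approach to Depth Lower Bounds

No coordinate of a sample can decrease in (1), as observed for such blocks in [15]. We use this to make networks imitate the following systems.

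**Definition 1 (Guarded systems).** A *guarded system* on $\mathbb R^n$ consists of a set $\mathcal P$ of ordered pairs of distinct indices and, for each $j$, a finite set $G_j\subset\mathbb Q^n$ of vectors with vanishing $j$th entry. The *guard* of variable $j$ is the condition $\langle g,z\rangle\le0$ for all $g\in G_j$. Its violation is $\operatorname{viol}_j(z)\doteq\max_{g\in G_j}\langle g,z\rangle_+$, which is zero if $G_j=\emptyset$.

For an entrywise non-increasing sequence $z_0,z_1,\dots$, put $t_k\doteq z_k-z_{k+1}$ and consider
$$\sum_{k,j}t_{k,j}\operatorname{viol}_j(z_k)\le\delta,\qquad\Big|\sum_kt_{k,j}z_{k,l}-\tfrac12z_{0,j}z_{0,l}\Big|\le\delta\quad\forall(j,l)\in\mathcal P.\tag{6}$$

1. A *run* is an infinite such sequence that tends to zero and satisfies (6) with $\delta=0$.
2. A *$\delta$-run* is a finite such sequence $z_0,\dots,z_N$ that satisfies (6) and $\|z_N\|_\infty\le\delta$.

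In a run, a variable may therefore decrease only while its guard holds. From now on, the constants $c,C>0$ and those in $O(\cdot)$ may depend on the guarded system and on $q,r,\gamma$. They never depend on $z_0$, $N$, $\delta$ or the network.

We use Hoffman's error bound [16]: for every matrix $M$ there is $C$ such that $\operatorname{dist}(x,\{x':Mx'\le0\})\le C\|(Mx)_+\|$ for all $x$.

### 3.1 Guards in DNN Training

**Proposition 3 (Data sets enforce guards).** *Given a guarded system, let*
$$d=3n,\qquad D=4n^2+4n+2+\textstyle\sum_j\#G_j+\#\mathcal P.$$
*There are rational labels $\mathbf y$, a polynomial map $z_0\mapsto\mathbf x_0$ with rational coefficients, and $\delta_0>0$ such that, for all $z_0\in[0,2]^n$, we have $\|z_0\|_\infty\le C\|\mathbf x_0-\mathbf y\|$ and:*

*(a) Every run from $z_0$ yields an input sequence of weight at most one with $\|\mathbf u_k\|+\|\mathbf x_k-\mathbf y\|\le C\|z_k\|_\infty$.*

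*(b) Every network with final error $\delta\doteq\|\mathbf x_N-\mathbf y\|\le\delta_0$, whatever its depth and weights, yields a $C\delta$-run $z_0,\dots,z_N$ with $\|z_k\|_\infty\le C\|\mathbf x_k-\mathbf y\|$.*

*Proof.* Scaling by a fixed positive factor maps runs to runs and $\delta$-runs to $O(\delta)$-runs. We may thus assume $z_0\in[0,\eta]^n$ for a small rational $\eta>0$, and we take $\delta_0=\eta$. Within this proof, constants do not depend on $\eta$.

*Construction of the data.* Write points of $\mathbb R^{3n}$ as $(\zeta,\xi,\tau)$. Let $e_j$ be the unit vectors and $\mathbf 1$ the all-ones vector. The intended pre-activations of the coordinate $\zeta_j$ form the cone $\mathcal K_j\doteq\{t\psi_{j,\omega}:t\ge0,\ \omega\in\Omega_j\}$, where
$$\psi_{j,\omega}(\zeta,\xi,\tau)\doteq\tau_j+\sum_{l\ne j}\zeta_l+\langle\omega,\xi\rangle,\qquad\Omega_j\doteq\{\omega\in[0,1]^n:\omega_j=0,\ \operatorname{viol}_j(\omega)=0\}.$$

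The first samples, called *walls*, have label equal to input. They are the origin, the $n$ points $(0,0,-e_l)$, and, for each $j$, the points whose components $(\zeta,\xi,\tau_j)$ are
$$\pm(e_j,0,0),\quad\pm(0,e_j,0),\quad(0,g,0),\quad\pm(e_l,0,-1),\quad(0,-e_l,0),\quad(0,e_l,-1)$$
for $g\in G_j$ and $l\ne j$. Their remaining entries $\tau_l$ equal a negative integer so large in modulus that every cone $\mathcal K_l$ is non-positive on all walls.

Let $\mathbb W_j$ consist of the origin and the walls $(0,0,-e_l)$ with $l\ne j$. An affine function $\phi$ that vanishes on $\mathbb W_j$ is linear and independent of $\tau_l$ for $l\neq j$. The list above then gives
$$\phi\in\mathcal K_j\iff\phi\le0\text{ on all walls and }\phi=0\text{ on }\mathbb W_j.\tag{7}$$

The other samples have the following inputs. Their labels are obtained by setting $\zeta=0$.

| Sample | Input |
|---|---|
| meter $o_j$ | $(-z_{0,j}e_j,\ 0,\ e_j)$ |
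| follower $o_j'$ | $\frac1{n+1}(-z_{0,j}e_j,\ 0,\ 2e_j-\mathbf 1)$ |
| probe $m_j$ | $(-z_{0,j}e_j,\ e_j,\ e_j)$ |
| probe $m_0$ | $(-z_0,\ \mathbf 1,\ \mathbf 1)$ |
| probe $m_{jl}$, $(j,l)\in\mathcal P$ | $(-(z_{0,j}+\frac12z_{0,j}z_{0,l})e_j,\ e_l,\ 2e_j-\mathbf 1)$ |

The follower $o_j'$ is the barycenter of $o_j$ and the $n$ walls in $\mathbb W_j$.

A linear function that is non-positive on the labels of all walls and meters is zero. Hence the origin is interior to their convex hull. We multiply the inputs and labels of all probes by a fixed small rational factor, independent of $\eta$. For small $\eta$, the probes then stay in the convex hull of the walls and meters as long as all samples are within $O(\eta)$ of their labels. As $\psi_{j,\omega}$ is linear and $\sigma$ is positively homogeneous, we divide this factor out when computing with probes.

*Proof of (a).* If $t_{k,j}>0$, let $\omega\in\Omega_j$ be $z_k$ with its $j$th entry set to zero, and use $t_{k,j}\psi_{j,\omega}$ as the pre-activation of $\zeta_j$ in layer $k$. All other pre-activations are zero.

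By induction, the walls stay fixed and $o_j,o'_j,m_j,m_0$ occupy the tabulated positions with $z_k$ in place of $z_0$. Indeed, $\psi_{j,\omega}$ equals $1$ at $o_j,m_j,m_0$, equals $1/(n+1)$ at $o_j'$, equals $1+z_{k,l}$ at $m_{jl}$, and is non-positive at all other samples. By (6), the distance of $m_{jl}$ from its label in layer $k$ is $\sum_{k'\ge k}t_{k',j}(1+z_{k',l})\le2z_{k,j}$. Finally, $\|\mathbf u_k\|\le C\sum_jt_{k,j}$, so the weight is $O(\eta)$ and hence at most one for small $\eta$.

*Proof of (b), Step 1: the pre-activations are as intended.* Each coordinate of each sample increases by $O(\eta)$ in total. If input and label agree in that coordinate, it increases by at most $\delta$, and we say that it *rests*.

Fix $j$ and let $\phi_k$ be the affine pre-activation of $\zeta_j$ in layer $k$, with coefficient norm $\|\phi_k\|$. Samples are evaluated at their positions in layer $k$. Put $\Delta_k(x)\doteq\phi_k(x)_+$. Let $M_k$ be the sum of $\Delta_k$ over all samples, and let $E_k$ be its sum over the walls and the meters $o_l$ with $l\ne j$. Define
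$$\Gamma_k\doteq\Delta_k(o_j)-(n+1)\Delta_k(o_j'),\qquad S\doteq\delta+\sum_k|\Gamma_k|.$$
Then $|\Gamma_k|+E_k=O(M_k)$, and the endpoint conditions give
$$\sum_kM_k=O(\eta),\quad S=O(\eta),\quad\sum_kE_k=O(\delta),\quad\Big|\sum_k\Gamma_k\Big|=O(\delta).\tag{8}$$
In every layer, $(n+1)o_j'-o_j-\sum_{x\in\mathbb W_j}x$ has norm $O(S)$. Indeed, it vanishes initially, its $\zeta_j$-entry changes by $-\Gamma_k+O(E_k)$ in layer $k$, and all other coordinates involved rest.

Case (i): $\phi_k(o_j')\le0$. Then $\Gamma_k=\Delta_k(o_j)\ge0$. The convex hull property gives $\Delta_k(m)\le\Gamma_k+E_k$ for every probe $m$. We set $\hat t_k=0$ and $\omega_k=0$.

Case (ii): $\phi_k(o_j')>0$. The barycenter relation gives
$$\Gamma_k\ge\phi_k(o_j)-(n+1)\phi_k(o_j')\ge-\sum_{x\in\mathbb W_j}\phi_k(x)-CS\|\phi_k\|.\tag{9}$$
Also $\phi_k\le E_k$ on all walls, which lie within $O(\delta)$ of their labels. Thus $\phi_k$ violates the conditions in (7) by $O(|\Gamma_k|+E_k+S\|\phi_k\|)$. Hoffman's bound provides $\hat t_k\ge0$ and $\omega_k\in\Omega_j$ with
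$$\|\phi_k-\hat t_k\psi_{j,\omega_k}\|=O(|\Gamma_k|+E_k+S\|\phi_k\|).\tag{10}$$
Since $\psi_{j,\omega_k}(o_j)=1+O(\delta)$ and $\phi_k(o_j)\le M_k$, both $\hat t_k$ and $\|\phi_k\|$ are $O(M_k+S\|\phi_k\|)$. As $S=O(\eta)$, this yields $\|\phi_k\|=O(M_k)$ for small $\eta$.

In both cases, using (9) in the second, $\Gamma_k\ge-E_k-CSM_k$. With (8) we obtain
$$S=\delta+\sum_k\Gamma_k+2\sum_k(-\Gamma_k)_+\le C\delta+C\eta S.$$
Hence $S=O(\delta)$ for small $\eta$. Summing (10) and the estimate of Case (i) shows that every probe satisfies
$$\sum_k\big|\Delta_k(m)-\hat t_k\,\psi_{j,\omega_k}(m)_+\big|=O(\delta).\tag{11}$$

*Step 2: the weights read the state.* Define $z_{k,j}$ as minus the $\zeta_j$-coordinate of $m_j$. This sequence is non-increasing, and $t_{k,j}=\Delta_k(m_j)$. Moreover, $\|z_k\|_\infty\le C\|\mathbf x_k-\mathbf y\|$ for all $k$. Since $\psi_{j,\omega_k}(m_j)=1+O(\delta)$, (11) gives $\sum_k|t_{k,j}-\hat t_k|=O(\delta)$. So (11) remains valid with $t_{k,j}$ in place of $\hat t_k$.

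Write $\omega_k^j$ for the vector found for row $j$, and put $\lambda_{kjl}\doteq\omega^j_{k,l}-z_{k,l}$ for $l\ne j$. We have $\psi_{j,\omega_k^j}(m_l)=\lambda_{kjl}+O(\delta)$, and the $\zeta_j$-coordinate of $m_l$ rests. Therefore
$$\sum_kt_{k,j}(\lambda_{kjl})_+=O(\delta).\tag{12}$$

Write the $\zeta$-part of $m_0$ as $-z_k+h_k$ and let $H\doteq\max_k\|h_k\|=O(\eta)$. Then
$$\psi_{j,\omega^j_k}(m_0)=1+\sum_{l\ne j}\lambda_{kjl}+O(H+\delta),$$
which is positive because $\lambda_{kjl}\ge-\eta$. As $h_0=0$, (11) gives
$$h_{k,j}=\sum_{k'<k}t_{k',j}\sum_{l\ne j}\lambda_{k'jl}+O(\eta H+\delta).\tag{13}$$
Since $h_N=O(\delta)$, (12) and (13) with $k=N$ imply
$$\Lambda\doteq\sum_{k,j}t_{k,j}\sum_{l\ne j}|\lambda_{kjl}|=O(\eta H+\delta).$$
Inserting this into (13) gives $H=O(\eta H+\delta)$. Hence $H$ and $\Lambda$ are $O(\delta)$.

Because $\omega_k^j\in\Omega_j$, we have $\operatorname{viol}_j(z_k)\le C\sum_{l\neq j}|\lambda_{kjl}|$. This proves the first condition in (6). For the second, apply (11) to $m_{jl}$:
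$$z_{0,j}+\tfrac12z_{0,j}z_{0,l}=\sum_kt_{k,j}(1+\omega^j_{k,l})+O(\delta)=z_{0,j}+\sum_kt_{k,j}z_{k,l}+O(\delta).\qquad∎$$

### 3.2 Slowing Down the Approach to the Turnpike

A *brake* consists of three variables $v_1,v_2,v_3$ of a guarded system that start at $1$ and whose six ordered pairs form $\mathcal P$. We number them as the first three variables. When considering one of them, we denote the other two by $v',v''$.

A brake can be lowered by *sweeps*. From a common level $v$, decrease the variables by $h$, one per step, in the order $1,2,3,3,2,1$, as in Strang splitting [17]. During a sweep they differ by at most $h$. For each ordered pair, the sweep contributes
$$2h(v-h)=\tfrac12v^2-\tfrac12(v-2h)^2$$
to $\sum_kt_{k,j}v_{k,l}$. Hence any sequence of sweeps from level $1$ to level $0$ meets the second condition in (6) exactly.

**Lemma 4 (Brakes are slow).** *In every $\delta$-run with $\delta\le1$, distinct brake variables satisfy*
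$$\sum_kt_{k,j}t_{k,l}\le3\delta.\tag{14}$$
*Suppose in addition that, for some $\kappa\ge0$, each brake variable $j$ satisfies $|v'-v''|\le\kappa+\operatorname{viol}_j(z_k)$ at all times $k\ge k_*$. Then the median $\bar v_k$ of the three variables obeys*
$$\bar v_{k_*}^2\le\delta^2+16\Big((\kappa+\delta)\sum_{k<N}\|z_k\|_\infty^2\Big)^{1/2}.\tag{15}$$

*Proof.* Summing the identity
$$v_{k,j}v_{k,l}-v_{k+1,j}v_{k+1,l}=t_{k,j}v_{k,l}+t_{k,l}v_{k,j}-t_{k,j}t_{k,l}$$
and using (6) gives $\sum_kt_{k,j}t_{k,l}\le2\delta+\delta^2\le3\delta$.

If a single variable decreases by $t$, the median changes by at most $t$. It also changes by at most $|v'-v''|$, since it stays between $v'$ and $v''$. Performing the three decrements of step $k$ one after another thus gives
$$(\bar v_k-\bar v_{k+1})^2\le3\sum_{j=1}^3t_{k,j}\Big(|v_k'-v_k''|+\sum_{l\le3,\ l\ne j}t_{k,l}\Big).$$
Each variable decreases by at most $2$ in total. The sum of the right-hand side over $k\ge k_*$ is therefore at most $3(6\kappa+\delta+18\delta)\le64(\kappa+\delta)$. Now sum $\bar v_k^2-\bar v_{k+1}^2\le2\bar v_k(\bar v_k-\bar v_{k+1})$ over $k\ge k_*$ and apply the Cauchy–Schwarz inequality. ∎

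### 3.3 Counter Machines in DNN Training

By Minsky's theorem [18], there is a two-counter machine for which halting from the counter values $(\nu,0)$, $\nu\in\mathbb N$, is undecidable. Fix such a machine and prefix its program with five unconditional jumps. Let $T=T(\nu)\in\{5,6,\dots,\infty\}$ be the time at which it reaches its halt instruction.

We use a standard type of piecewise linear encoding, cf. [8, 9]. A vector $\chi$ has one block in $\mathbb R^3$ per instruction. In a configuration with counters $n_1,n_2$, the block of the current instruction is $(1,2^{-n_1},2^{-n_2})$ and all other blocks vanish. The map $\Phi$ passes on each block $b=(b_0,b_1,b_2)$ as follows, adding up what arrives at each instruction.

- A jump passes $b$ to its successor. An increment of counter $i$ does so after halving $b_i$.
- A test-and-decrement of counter $i$ passes $\hat b\doteq\min\{b,(2b_i-b_0)_+\mathbf 1\}$ to its zero branch. It passes $b-\hat b$, with entry $i$ doubled, to its other branch.
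- The halt instruction passes on nothing.

Let $\chi_0$ encode the initial configuration. Then $\chi_l\doteq\Phi^l(\chi_0)$ encodes the $l$th configuration for $l\le T$ and vanishes for $l>T$. Define
$$F(s,\ p,\ \chi+s\mathbf 1)\doteq\big(\theta s',\ \mu p,\ \theta(\Phi(\chi)+s'\mathbf 1)\big),$$
where $s'$ is the sum of the entries $b_0$ over all blocks of $\Phi(\chi)$.

The map $F$ is continuous. Choosing a branch of each minimum and positive part covers its domain by finitely many rational polyhedral cones $\mathcal C_\alpha$, $\alpha\in\mathcal A$, on which it equals linear maps $F_\alpha$. These cones constrain only the test blocks of $\chi$ and do not depend on $\theta,\mu$.

Fix $\theta\le1/4$ with $1/\theta\in\mathbb N$ so small that $2\theta\,\#\mathcal A\le1$ and that $F$ is $\frac12$-Lipschitz in $\|\cdot\|_\infty$ for all $\mu\in(0,\theta]$. The rational parameter $\mu\in(0,\theta]$ is chosen later. For $p_0\in[0,1]$, the points
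$$w_l\doteq(s_l,\ p_0\mu^l,\ \theta^l\chi_l+s_l\mathbf 1),\qquad s_l\doteq\begin{cases}\theta^l,&l\le T,\\0,&l>T,\end{cases}$$
satisfy $w_{l+1}=F(w_l)$ and $0\le w_{l+1}\le2\theta w_l$. Because of the initial jumps, $w_0,\dots,w_4$ lie in every cone $\mathcal C_\alpha$.

Our guarded system consists of a brake and of vector variables $z^{(i,\alpha)}$ for $i\in\mathbb Z/4\mathbb Z$ and $\alpha\in\mathcal A$. We call $w^{(i)}\doteq\sum_\alpha z^{(i,\alpha)}$ the $i$th *register* and denote its first two entries by $s^{(i)},p^{(i)}$. Initially $z^{(i,\alpha)}=w_i/\#\mathcal A$ for $i=0,\dots,3$. Each entry of $z^{(i,\alpha)}$ has the guard
$$w^{(i+1)}\in\mathcal C_\alpha,\qquad w^{(i+2)}=F_\alpha w^{(i+1)},\qquad s^{(i+3)}\le s^{(i+2)}\le s^{(i+1)}.\tag{16}$$
Each brake variable has the guard
$$|v'-v''|\le s^{(i)}+p^{(i)},\qquad v'\ge s^{(i)},\qquad v''\ge s^{(i)}\qquad\text{for all }i.\tag{17}$$
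No guard involves its own variable. Let $\mathbb D(\nu,p_0)$ be the data set given by Proposition 3. Its dimensions $d,D$ do not depend on $\mu,\nu,p_0$.

The guard (17) lets the brake follow a running machine quickly but not overtake it. If the machine halts, the brake must finish in very small steps. To make this precise, we first show that the machine cannot be bypassed.

**Lemma 5 (Faithful simulation).** *There is $C_1$ with the following property. Let $L\le T$ be finite and suppose that $\epsilon\doteq C_1\delta\theta^{-L}\le\theta^L/100$. Then every $\delta$-run has a time at which*
$$\|w^{(L)}-w_L\|_\infty\le4\epsilon,\qquad\|w^{(L+1)}-w_{L+1}\|_\infty\le3\epsilon.$$

*Proof.* Define
$$U_i\doteq\|w^{(i+2)}-F(w^{(i+1)})\|_\infty+(s^{(i+3)}-s^{(i+2)})_++(s^{(i+2)}-s^{(i+1)})_+.$$
The map $F-F_\alpha$ is Lipschitz and vanishes on $\mathcal C_\alpha$. By Hoffman's bound, $U_i$ is thus at most a constant times the violation of (16), for every $\alpha$. Consequently,
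$$\sum_k\|w_k^{(i)}-w_{k+1}^{(i)}\|_\infty\,U_i(z_k)\le C_0\delta.\tag{18}$$
Take $C_1=\max\{8C_0,\#\mathcal A\}$. For $l=0,\dots,L$ we find a time $k_l$ at which
$$\|w^{(l)}-w_l\|_\infty\le4\epsilon,\quad\|w^{(l+1)}-w_{l+1}\|_\infty\le3\epsilon,\quad s^{(l+2)}\le s_{l+1}+4\epsilon.\tag{19}$$

For $l=0$ take $k_0=0$. Suppose (19) holds for some $l<L$. Let $k'>k_l$ be the first time with $s^{(l)}<\theta^l/2$. It exists because $s^{(l)}\le\epsilon$ at the end of the $\delta$-run. For $k_l\le k<k'$, monotonicity gives
$$U_{l+1}\ge s^{(l)}-s^{(l+2)}\ge\theta^l/2-\theta^{l+1}-4\epsilon\ge\theta^l/8.$$
By (18), register $l+1$ moves by at most $\epsilon$ during these steps. During the same steps, $s^{(l)}$ drops by at least $\theta^l/8$. By (18) again, $U_l\le\epsilon$ at some time $k_{l+1}\in[k_l,k')$.

At this time, $\|w^{(l+1)}-w_{l+1}\|_\infty\le4\epsilon$. As $F$ is $\frac12$-Lipschitz, $\|w^{(l+2)}-w_{l+2}\|_\infty\le\epsilon+2\epsilon$. Finally, $s^{(l+3)}\le s^{(l+2)}+\epsilon\le s_{l+2}+4\epsilon$. This is (19) for $l+1$. ∎

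**Proposition 6 (Hard data sets).** *For fixed $\mu$, the data $\mathbb D(\nu,p_0)$ have the following properties.*

*(a) If $T=\infty$, then Assumptions 2 and 3 hold, with $B=1$, and Assumption 1 fails.*

*(b) If $T<\infty$ and $p_0>0$, then Assumptions 1–3 hold, with $B=1$.*

*(c) If $T<\infty$, then every network of depth $N\ge1$ satisfies*
$$\big(\|\mathbf x_N-\mathbf y\|+p_0\mu^T\big)\sum_{k=0}^{N-1}\|\mathbf x_k-\mathbf y\|^2\ge c\,\theta^{5T},\tag{20}$$
*where $c>0$ does not depend on $\nu$ or $p_0$.*

*Proof.* We first construct runs at the level of registers. Before *round* $l$, the registers hold $w_l,\dots,w_{l+3}$. The round lowers register $l$ from $w_l$ to $w_{l+4}$ in one step. The guard (16) allows this for every $\alpha$ with $w_{l+1}\in\mathcal C_\alpha$.

If $T=\infty$, follow each round $l$ by $\theta^{-4}$ equal sweeps that lower the brake from $\theta^l$ to $\theta^{l+1}$. These respect (17), because $\theta^{l+4}\le s^{(i)}\le\theta^{l+1}$ for all $i$. The number of steps per round is constant, so the state decays exponentially.

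If $T<\infty$ and $p_0>0$, perform rounds $0,\dots,T$. Now $s^{(i)}=0$ and $p^{(i)}>0$ for all $i$, so finitely many small sweeps bring the brake to zero. Registers $T+1$, $T+2$ and $T+4$ each satisfy (16) for some $\alpha$, and we set them to zero simultaneously. After that, register $T+3$ can be set to zero.

It remains to distribute these moves among the variables $z^{(i,\alpha)}$. Assign each move of register $i\in\{0,\dots,3\}$, except its first, to one $\alpha$ whose guard holds. In the first move all guards hold, since $w_{i+1}$ lies in every cone. Use it to lower each $z^{(i,\alpha)}$ to the sum of the later decrements assigned to $\alpha$. This is possible because these sums add up to $w_{i+4}\le w_i/\#\mathcal A$. We obtain runs, and Proposition 3(a) gives the positive claims in (a) and (b).

If $T=\infty$ and Assumption 1 held, Proposition 3(b) would give a finite $0$-run. By Lemma 5, its entries $s^{(i)}$ would take all of the infinitely many values $\theta^L$. This is impossible, which completes (a).

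For (c), put $s\doteq\theta^T$. Since $\|\mathbf x_0-\mathbf y\|$ is bounded away from zero, (20) is immediate if the final error exceeds a fixed multiple of $s^2$. Otherwise, Proposition 3(b) gives a $\delta$-run with $\delta=C\|\mathbf x_N-\mathbf y\|$, and we may assume $\delta/s^2$ to be below any fixed constant. Lemma 5 with $L=T$ and monotonicity provide a time $k_*$ such that
$$s^{(T)}\ge s/2\quad\text{for }k\le k_*,\qquad s^{(T+1)}+p^{(T+1)}\le\kappa\doteq p_0\mu^T+6C_1\delta/s\quad\text{for }k\ge k_*.$$

We claim that $\bar v_{k_*}\ge s/8$. This is clear unless some brake variable falls below $s/4$ at a first time $k'\le k_*$. By (14), at most one brake variable decreases by more than $s/16$ in any step. Hence the two largest are at least $3s/16$ at time $k'$. From $k'$ to $k_*$, their guards (17) are violated by at least $s/4$. By (6), each of them moves by at most $4\delta/s\le s/16$, which proves the claim.

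By (17), Lemma 4 applies with this $\kappa$, and (15) gives
$$(\kappa+\delta)\sum_{k<N}\|z_k\|_\infty^2\ge cs^4.$$
Since $\kappa+\delta\le C(p_0\mu^T+\delta)/s$ and $\|z_k\|_\infty\le C\|\mathbf x_k-\mathbf y\|$, inequality (20) follows. ∎

### 3.4 Limits of Depth Bounds for DNNs

Fix the dimensions $d,D$ of Section 3.3. Call a rational data set of this size *admissible* if it satisfies Assumption 2, and Assumption 3 with $B=1$. The algorithms below need to terminate only on admissible data. They may take any amount of time, and in particular they may train networks.

**Theorem 7 (The a-priori depth exponent is three).** *Let $a\ge0$. The following statements are equivalent.*

*(i) Some algorithm returns, for each admissible $\mathbb D$, an integer $C(\mathbb D)\ge1$ such that*
$$N\ge C(\mathbb D)\,\varepsilon^{-a}\quad\Longrightarrow\quad\varepsilon_N\le\varepsilon\qquad\text{for all }\varepsilon\in(0,1).$$

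*(ii) $a\ge3$.*

*Proof.* Proposition 2 shows that (ii) implies (i). Suppose that (i) holds with $a<3$. Choose an integer $M\ge16/(3-a)$ and put $\mu=\theta^M$.

The data $\mathbb D(\nu,1)$ are computable from $\nu$ and uniformly bounded. By Proposition 6(a) and (b), they are admissible whether or not the machine halts. Hence $C_\nu\doteq C(\mathbb D(\nu,1))$ is a total computable function of $\nu$.

Let $T=T(\nu)<\infty$. Along an optimal trajectory, Proposition 2 gives $q\sum_{k<N}\|\mathbf x_k^\star-\mathbf y\|^2\le V_N\le CN^{1/3}$. Together with (20), this yields
$$\varepsilon_N+\mu^T\ge c\,\theta^{5T}N^{-1/3}.$$
Take $\varepsilon=\mu^T$ and $N=\lceil C_\nu\varepsilon^{-a}\rceil$. Then $\varepsilon_N\le\varepsilon$, so $N\ge c\,\theta^{15T}\varepsilon^{-3}$. Therefore
$$2C_\nu\ge c\,\theta^{15T}\varepsilon^{-(3-a)}\ge c\,\theta^{-T},$$
with $c$ independent of $\nu$. This is a computable bound on the halting time of every halting input. Running the machine for that long decides its halting problem, a contradiction. ∎

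Thus every admissible data set obeys a bound with exponent two, by (3), while three is the smallest exponent for which a valid constant can be computed.

**Corollary 8 (Reachability cannot be estimated or checked).** *For these fixed $d$ and $D$:*

*(a) No algorithm returns, for each admissible data set, constants $\beta,\rho$ for which Assumption 2 holds.*

*(b) Assumption 1 is undecidable, even on admissible data.*

*(c) The set of rational data satisfying Assumption 2 is not semi-decidable.*

*Proof.* Take $\mu=\theta^6$. If $T<\infty$ and $\beta,\rho$ are valid for $\mathbb D(\nu,1)$, letting $N\to\infty$ in (20) gives $\beta/(1-\rho)\ge c\,\theta^{-T}$. As above, this proves (a).

The data $\mathbb D(\nu,1)$ satisfy Assumption 1 exactly if the machine halts, which proves (b).

The data $\mathbb D(\nu,0)$ satisfy Assumption 2 if $T=\infty$. If $T<\infty$ they do not, since the left-hand side of (20) would tend to zero. Non-halting is not semi-decidable, which proves (c). ∎

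Part (a) also limits a-posteriori estimation. A trained network with exactly zero loss certifies values of $\beta$ and $\rho$. However, no algorithmic rule that extrapolates them from finitely many trained networks is correct on all admissible data.

## 4 Example – A Single Brake

The cubic rate already appears without a counter machine. Take $n=4$ and $z=(v_1,v_2,v_3,p)$ with $z_0=(1,1,1,p_0)$ and $p_0\in[0,1]$. The $v_j$ form a brake with guards $|v'-v''|\le p$, and $p$ is unguarded. Proposition 3 turns this system into $D=94$ samples in dimension $d=12$.

**Proposition 9 (The cubic rate is attained).** *There are $c,C>0$ such that:*

*(a) For $0<p_0\le\varepsilon\le1$, these data satisfy Assumptions 1–3 with $B=1$, yet $\varepsilon_N\le\varepsilon$ requires $N\ge c\,\varepsilon^{-3}$.*

*(b) For $p_0=0$, we have $cN^{-1/3}\le\varepsilon_N\le CN^{-1/3}$ for all $N\ge1$.*

*Proof.* For $p_0>0$, finitely many sweeps followed by setting $p=0$ give a run that reaches zero. Hence the assumptions hold, and Proposition 2 gives $V_N\le CN^{1/3}$ uniformly in $p_0$. For fixed $N$, the optimal inputs stay bounded as $p_0\to0$. Passing to a limit point extends the bound on $V_N$ to $p_0=0$.

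Proposition 3(b) and Lemma 4, with $k_*=0$ and $\kappa=p_0$, give
$$\big(\|\mathbf x_N-\mathbf y\|+p_0\big)\sum_{k<N}\|\mathbf x_k-\mathbf y\|^2\ge c$$
for all networks with small final error. For all other networks, the term $k=0$ suffices. Thus $\varepsilon_N+p_0\ge cN^{-1/3}$, which proves both lower bounds. The upper bound in (b) follows from (4). ∎

The data in (a) are uniformly bounded. Consequently, for these dimensions and $B=1$, the bound (5) is optimal up to a constant factor.

## 5 Discussion and Open Problems

For the ReLU activation, the constants in the turnpike bound of [1] cannot be computed from the data. Under a weight budget, an a-priori bound is nevertheless available, and it costs exactly one additional power of $1/\varepsilon$. Inequality (20) holds for all networks. The lower bounds therefore also apply to any training method whose objective value is within a constant factor of the optimum.

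The construction relies on ReLU blocks moving every coordinate in one direction only. It rules out an estimation method for the whole class of activations admitted in [1]. It makes no claim about $\tanh$ in particular, or about blocks with a matrix behind the activation. The hard data also have many distinct labels, and we do not know whether two classes suffice.

Two quantitative questions remain. First, the width in Theorem 7 is fixed but large, and the smallest width at which reachability becomes undecidable is unknown. Second, Proposition 2 needs the budget $B$. Without it, Theorem 7 still excludes all exponents below three, but it is open whether any polynomial depth bound with a computable constant exists.
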